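# How Fast Can a Change Be Identified in Multi-Play Bandits? Tight Bounds from Distinct Subset Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point that serves several users at once may learn only their average reward. Ghatak proposed using such group plays to find the changed arm of a $K$-armed bandit with an effort that scales as $\log K$. We determine when this is possible for on/off arms, where arm $i$ pays a known rate $r_i$ with an unknown probability. Let $d(A)$ be the largest number of arms in $A$ whose rates have distinct subset sums, and let $\Lambda=\max_A|A|/d(A)$. For every rate vector, identifying a change of size $\Delta$ with error probability $\delta$ takes $\Theta((\Lambda+\ln(K/\delta))/\Delta^2)$ plays, with absolute constants. The minimax regret under $N$ changes in $T$ slots is $\min\{T,\sqrt{\Lambda(N+1)T}\}$ up to a logarithmic factor. Equal rates have $\Lambda=K$, so grouping gains at most a constant factor, whereas almost every rate vector has $\Lambda=1$. The key step is an inequality: the total Fisher information in a weighted sum of independent bits indexed by $A$ is $O(d(A))$. Two case studies treat finite rate tables and Gaussian noise.

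## I. Introduction

In a non-stationary multi-armed bandit, the player must keep checking whether some arm has changed. With one arm per slot, the cost of these checks grows with the number of arms. Ghatak [1] lets the player pull any set of arms and observe the average of their rewards. His algorithm `TS-GE` locates a changed arm using $\log_2K$ groups taken from a Hamming code, and it probes every arm periodically. Under conditions on the changes, its stated regret is

$$O\big(K\log T+\sqrt T\max\{N(1+\log K),T^{2/5}\}\big).$$

The analysis uses truncated Gaussian rewards and is said to extend to all sub-Gaussian rewards.

A small number of groups need not mean a small number of plays, because each member of a group acts as noise for the others. We study this interference for on/off rewards, the usual model of a link that either delivers its rate or fails. This class exhibits the whole range from no gain to logarithmic scaling.

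### A. Related Work

**Non-stationarity.** With single plays, the optimal regret is $\sqrt{K(N+1)T}$ up to logarithms [2], [3], even when $N$ is unknown [4], [5]. Change detection with controlled sensing is studied in [6] and surveyed in [7]. The delay lower bound of [6] involves only the most informative action, so it does not account for the search for that action.

**Multiple plays.** Sum feedback has been studied for top-$k$ bandits [8] and for search with measurement-dependent noise [9]. Recovering individual bits from sums is classical in coin weighing and adder channels [10], [11]. Feedback graphs [12] and grouped observations [13] interpolate between bandit and full information, but there the model prescribes which rewards are revealed. Here a group may reveal a little about many arms, and a lower bound must control this partial information.

**Information in sums.** The closest inequality to ours is that of Barnes and Özgür [14], which bounds the trace of the Fisher information by a multiple of the mutual information. For our sums it gives $O(d\ln(eK/d))$. We obtain the optimal $O(d)$, using a superadditivity argument in the style of Stam and Kagan [15], [16]. Sets with bounded $\Lambda$ appear in the work of Pisier and Bourgain on Sidon sets [17], [18].

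### B. Motivation and Contribution

We ask how much any grouping rule, however adaptive, can gain. Our contributions are as follows.

- We show that no play is more informative about a set of arms, up to a constant, than playing its largest exactly decodable subset (Theorem 1).
- We determine the optimal identification time for every rate vector, up to absolute constants (Theorem 2). Logarithmic scaling is possible if and only if $\Lambda=O(\ln K)$.
- We determine the minimax regret under mandatory probing within a factor $O(\ln(KT))$ (Theorem 3). An unknown $N$ costs only further logarithms.
- We show that, with Gaussian noise of standard deviation $\sigma$, no rates give a speed-up beyond $O(\ln(2+1/\sigma))$. This is attained for small $\sigma$ (Theorem 4).

**Table I. Optimal orders for fixed $\Delta$ and $\delta$.**

| Setting | Identification time | Regret, up to logarithms |
|---|---|---|
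| Single plays | $K$ | $\sqrt{K(N+1)T}$ |
| Group plays, any rates | $\Lambda+\ln K$ | $\sqrt{\Lambda(N+1)T}$ |
| Equal rates | $K$ | $\sqrt{K(N+1)T}$ |
| Equally spaced rates | $K/\ln K$ | $\sqrt{K(N+1)T}$ |
| Almost all rates | $\ln K$ | $\sqrt{(N+1)T}$ |

Section II gives the model and Section III the algorithms. Section IV states the bounds, Section V discusses them, and Section VI contains the case studies. Longer proofs are in the appendices.

## II. Problem Setup

There are $K\ge2$ arms. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

**Reward distribution.** Arm $i$ has a known rate $r_i\in[1/2,1]$. In slot $t$ it pays $R_i(t)=r_iX_i(t)$, where the $X_i(t)\sim\mathrm{Bernoulli}(\theta_i(t))$ are independent across arms and slots. Its mean is $\mu_i(t)=r_i\theta_i(t)$.

**Multiple plays.** As in [1], the player chooses a nonempty set $S$, earns $|S|^{-1}\sum_{i\in S}R_i(t)$, and observes nothing else. Equivalently, it observes $Z_S=\sum_{i\in S}r_iX_i$.

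**Definition 1.** A set $D$ of arms is *dissociated* if its $2^{|D|}$ subset sums of rates are distinct. Equivalently, no nonzero $\varepsilon\in\{-1,0,1\}^D$ satisfies $\varepsilon\cdot r=0$. Let $d(A)$ be the largest size of a dissociated subset of $A$. The *load* of the rates is

$$\Lambda=\max_{\emptyset\ne A\subseteq[K]}\frac{|A|}{d(A)}\in[1,K].$$

Playing a dissociated set reveals the reward of each of its members.

### A. Non-stationarity Model

**Change model.** The sequence $\theta(1),\dots,\theta(T)\in[0,1]^K$ is fixed in advance. It has at most $N<T$ change points, each affecting one arm.

**Mandatory probing.** Time is divided into episodes of $\lceil\sqrt T\rceil$ slots. Every arm must belong to some played set in every episode.

### B. Policy Design

**Identification.** The player knows a baseline $\theta$ and a number $\Delta>0$ with $0.1\le\theta_i\le0.9-\Delta$ for all $i$. The success probability of one unknown arm has moved by at least $\Delta$. The player plays adaptively, stops, and must name that arm with probability at least $1-\delta$, where $\delta\le1/4$. Let $n^*$ be the optimal worst-case expected number of plays.

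**Regret.** A policy that plays $S_t$ in slot $t$ has regret

$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\Big[\max_i\mu_i(t)-\frac1{|S_t|}\sum_{i\in S_t}\mu_i(t)\Big].$$

For given $r$, $N$ and $T$, let $\mathcal R^*$ be the minimax regret among policies that meet the probing requirement.

## III. Algorithm Description and Features

### A. Arm Grouping Strategy

We first relate entropy, in nats, to dissociated sets. The exchange argument is that of Eisenbrand and Shmonin [19].

**Lemma 1.** For every set $A$, every law of the bits, and every $x\in(0,1]$,

$$H(Z_A)\le2x|A|+2d(A)\ln(1/x).$$

*Proof.* Put $n=|A|$ and $d=d(A)$. Represent each subset sum as $z\cdot r$ with $z\in\mathbb Z_{\ge0}^A$, choosing $z$ minimal first in $\|z\|_1$ and then lexicographically. Then $\|z\|_1\le n$.

If a nonzero $\varepsilon\in\{-1,0,1\}^A$ with $\varepsilon\cdot r=0$ were supported within the support of $z$, one of $z\pm\varepsilon$ would be a smaller representation. Hence the support of $z$ is dissociated. The number of distinct subset sums is therefore at most

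$$\sum_{k\le d}\binom nk^2\le\big(x^{-d}(1+x)^n\big)^2.$$

Taking logarithms proves the claim. ∎

The next lemma is essentially Bourgain's [18]. Appendix A proves the form we need.

**Lemma 2.** There is an absolute constant $C_0$ with the following property. If $|A|\le\lambda d(A)$ for all $A\subseteq G$, then some random dissociated set $D\subseteq G$ satisfies $\mathbb P(i\in D)\ge1/(C_0\lambda)$ for all $i\in G$.

Fast identification also needs the number of groups to fall as candidates are eliminated.

**Lemma 3.** For $\rho,\eta\in(0,1]$, there is a randomized rule $\texttt{Cover}(Q,\rho,\eta)$ that returns at most $C(1+\rho\Lambda/\eta)\ln(2/\eta)$ dissociated subsets of $Q$ and has the following guarantee.

Fix an arm $j$. Suppose $Q\setminus\{j\}\subseteq\widetilde Q$, where $\widetilde Q$ contains the other arms independently, each with probability at most $\rho$. If the rule's randomness is independent of $(Q,\widetilde Q)$, then

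$$\mathbb P(j\in Q\text{ and no returned set contains }j)\le\eta.$$

*Proof.* See Appendix B.

### B. Identifying the Changed Arm

Let $M=1+\lceil\log_8\Lambda\rceil$ and $\rho_s=8^{1-s}$. For $s<M$, put $\eta_s=\beta_s=2^{-s}/32$. Put $\eta_M=1/32$ and $\beta_M=\delta/(8K)$.

**Algorithm 1: Dissociated group exploration.**

1. Set $Q_1=[K]$.
2. For $s=1,\dots,M$:
   - Play each nonempty set of $\texttt{Cover}(Q_s,\rho_s,\eta_s)$ for $n_s=\lceil2\Delta^{-2}\ln(2/\beta_s)\rceil$ slots.
   - For each covered arm $i$, compute its success frequency $\hat\theta_i$ in the first set containing it.
   - Let $Q_{s+1}$ consist of the covered arms with $|\hat\theta_i-\theta_i|\ge\Delta/2$.
3. If $Q_{M+1}$ is nonempty, output any member. Otherwise return to step 1.

### C. Tracking the Best Arm

Subsets of dissociated sets are dissociated. Applying Lemma 2 to all arms, and deleting arms at random to equalize the inclusion probabilities, gives weights $\lambda_D\ge0$ on nonempty dissociated sets with

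$$\sum_{D\ni i}\lambda_D=1\quad\text{for all }i,\qquad\sum_D\lambda_D\le C_0\Lambda.\tag{1}$$

The next algorithm combines Fixed Share [20], importance weighting as in [12], and a sampling step borrowed from slice sampling [21].

**Algorithm 2: Level-set tracking.** Start with $p$ uniform on $[K]$. In the first slot of each episode, play all arms and ignore the result. In every other slot:

1. Draw $I\sim p$. Draw $D\ni I$ with probability $\lambda_D$, and draw $u$ uniformly from $(0,p_I]$.
2. Play $S=\{i\in D:p_i\ge u\}$ and decode its rewards.
3. Put $\hat\ell_i=(1-R_i)\mathbf 1\{i\in S\}/q_i$, where $q_i=\mathbb P(i\in S\mid p)$.
4. With learning rate $\gamma$, update
$$p_i\leftarrow\Big(1-\frac1T\Big)\frac{p_ie^{-\gamma\hat\ell_i}}{\sum_kp_ke^{-\gamma\hat\ell_k}}+\frac1{KT}.$$

### D. Illustrative Example

Take $r=(4,5,6,7)/8$. Any three arms are dissociated. For instance, if the first three return the sum $10/8$, then exactly arms 1 and 3 succeeded. The four arms together are not dissociated, since $4+7=5+6$. Thus $\Lambda=4/3$.

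## IV. Analysis

### A. Information in One Play

Let $J_i(S)$ be the Fisher information about $\theta_i$ in $Z_S$. It is zero when $i\notin S$.

**Theorem 1.** For all rates, all $\theta\in[0.1,0.9]^K$ and all nonempty $A$,

$$4d(A)\le\max_S\sum_{i\in A}J_i(S)\le Cd(A).$$

*Proof.* See Appendix C.

The proof keeps each arm with probability proportional to its information. In the thinned group, each retained arm contributes a constant amount of entropy on average. Lemma 1 then produces a large dissociated subset.

### B. Time to Identify a Change

**Lemma 4.** There are an absolute constant $c_1>0$ and a nonempty set $A$, depending only on $r$, with the following property. Let $0<\Delta_j\le\Delta$ and $\theta_j,\theta_j+\Delta_j\in[0.1,0.9]$ for all $j$. Draw $j$ uniformly from $A$ and raise $\theta_j$ by $\Delta_j$. Any procedure that uses $n\le c_1(\Lambda+\ln K)/\Delta^2$ plays names $j$ with probability at most $0.6$.

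**Theorem 2.** For every rate vector and all $\theta,\Delta,\delta$ as in Section II-B,

$$c\,\frac{\Lambda+\ln(K/\delta)}{\Delta^2}\le n^*\le C\,\frac{\Lambda+\ln(K/\delta)}{\Delta^2}.$$

Algorithm 1 attains the upper bound.

*Proof.* Both statements are proved in Appendix D.

### C. On the Regret

**Theorem 3.** For every rate vector, $T\ge2$ and $0\le N<T$,

$$c\min\Big\{T,\sqrt{(\Lambda+\ln K)(N+1)T}\Big\}\le\mathcal R^*\le C\sqrt{\Lambda\ln(eK/\Lambda)\,(N+1)T\ln(KT)}.$$

Algorithm 2 attains the upper bound. There is also a policy that meets the probing requirement, does not know $N$, and has regret at most $\sqrt{\Lambda(N+1)T}\,\mathrm{polylog}(KT)$.

*Proof.* See Appendix E.

## V. Discussion on the Bounds

**When logarithmic scaling holds.** Outside finitely many hyperplanes, the entire rate vector is dissociated and $\Lambda=1$. Identification then takes $\Theta(\ln(K/\delta)/\Delta^2)$ plays, and the regret is $O(\sqrt{(N+1)T}\ln(KT))$. Compared with the form of the bound in [1], the terms $K\log T$ and $T^{9/10}$ disappear and $N$ becomes $\sqrt N$.

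**When it fails.** Take equal rates, $\theta_i=0.1$, and a change to $0.9$. The variance is the same before and after, and the change exceeds twice the standard deviation, as [1] requires. Nevertheless, identification needs $\Omega(K)$ plays. Hence $O(\log K)$ plays cannot suffice for all sub-Gaussian rewards.

The same failure occurs for identical truncated Gaussian arms, by a standard symmetrization (cf. [22]). Let $\varphi$ be the likelihood ratio of the changed law to the baseline. It is bounded above and away from zero. The law of the sum does not depend on which member of $S$ changed. Thus, with $\bar\varphi=|S|^{-1}\sum_{i\in S}\varphi(R_i)$, the divergence from the baseline law of the sum to its changed law is at most

$$-\mathbb E\ln\bar\varphi\le\mathbb E\frac{(\bar\varphi-1)^2}{\bar\varphi}\le\frac{\operatorname{Var}\varphi}{|S|\inf\varphi}.$$

Summing over $j\in S$ gives a bound independent of $K$. The first case in the proof of Lemma 4 then yields $\Omega(K)$ plays, with a constant depending on the two laws.

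**Scope.** The regret lower bound chooses the changed arms in the worst case, as in [2]–[5]. We do not claim it when every changed arm is drawn uniformly, as in [1]. Its instances have at most one change per episode whenever $(N+1)\lceil\sqrt T\rceil\le T$. All our bounds count plays, and we do not claim computational efficiency for general rates.

## VI. Case Studies in Wireless Networks

### A. Case Study 1: Finite Rate Tables

Suppose that all rates are multiples of $2^{-b}$. A dissociated set of size $d$ satisfies

$$2^d\le(d+1)2^b\le2^{d/2+1+b}.$$

Hence $d\le2b+2$ and $\Lambda\ge K/(2b+2)$.

Conversely, for an integer $m\ge1$, consider the table

$$\tfrac12+2^{-k},\qquad k=2,\dots,m+1.\tag{2}$$

It is dissociated, because a subset sum modulo $1/2$ determines the subset. Assigning these rates cyclically gives $\Lambda\le\lceil K/m\rceil$. So for $b\ge2$, the best $b$-bit rates have

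$$n^*=\Theta\big((K/b+\ln(K/\delta))/\Delta^2\big).$$

Merely making the rates distinct already helps. Every rate in $A$ is a signed sum of a maximal dissociated subset, so $|A|\le3^{d(A)}$ and $\Lambda=O(K/\ln K)$. For the equally spaced rates $r_i=(K+i)/(2K)$, the bound above with $2^b=2K$ shows that this order is exact.

### B. Case Study 2: Noisy Rewards

Now let $R_i=r_iX_i+\sigma W_i$, with independent standard Gaussian variables $W_i$.

**Theorem 4.** Put $b=\ln(2+1/\sigma)$. For all rates and all $\sigma>0$,

$$n^*\ge c\,\frac{\Lambda+K/b+\ln(K/\delta)}{\Delta^2}.$$

There is an absolute constant $c_2>0$ such that, if $\sigma\le c_2/\ln(K/(\delta\Delta))$, some rates achieve $n^*\le C(K/b+\ln(K/\delta))/\Delta^2$.

*Proof.* See Appendix F.

In particular, logarithmic scaling requires $\ln(2+1/\sigma)=\Omega(K/\ln K)$.

## VII. Conclusion

For on/off rewards, the benefit of averaged plays is determined by the subset sums of the rates. The load $\Lambda$ replaces the number of arms in the identification time, up to constants and an additive $\ln K$, and in the regret, up to a logarithm. Groups that cannot be decoded exactly improve the identification time by at most a constant factor. The logarithmic gap in Theorem 3 remains open.

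## Appendix A: Proof of Lemma 2

**Merging dissociated sets.** Let $D_1,D_2,\dots$ be finitely many disjoint nonempty dissociated sets whose sizes satisfy $n_{l+1}\ge1000n_l$. We show that there are subsets $D'_l\subseteq D_l$ with $|D'_l|\ge n_l/8$ whose union is dissociated.

Fix $l$. Call $\varepsilon\in\{-1,0,1\}^{D_l}$ *bad* if there are integer vectors $z_k\in\mathbb Z^{D_k}$, $k\ne l$, with

$$\varepsilon\cdot r+\sum_{k\ne l}z_k\cdot r=0,\qquad n_k\|z_k\|_1\le n_l\|\varepsilon\|_1\quad\text{for all }k\ne l.$$

The zero vector is bad, and so is the sum of two bad vectors with disjoint supports. Let $V$ be the set of values $\varepsilon\cdot r$ of bad vectors.

For $0<x<1$, the number of $z\in\mathbb Z^n$ with $\|z\|_1\le m$ is at most $x^{-m}\big(\frac{1+x}{1-x}\big)^n$. Apply this with $n=n_k$ and $m=n_l^2/n_k$, and put $u=\max\{n_k/n_l,n_l/n_k\}\ge1000^{|k-l|}$.

- If $k>l$, take $x=u^{-2}$ and use $\ln\frac{1+x}{1-x}\le3x$.
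- If $k<l$, take $x=e^{-u^{-2}}$ and use $\frac{1+x}{1-x}\le3u^2$.

In both cases the logarithm of the count is at most $n_l(3+2\ln u)/u$. Therefore

$$\ln|V|\le2n_l\sum_{a\ge1}\frac{3+2a\ln1000}{1000^a}\le\frac{n_l\ln2}{8}.$$

Let $X,X'$ be independent and uniform on $\{0,1\}^{D_l}$. Then $\mathbb P(X-X'=\varepsilon)=2^{-n_l-\|\varepsilon\|_1}$. Dissociation gives $\mathbb P((X-X')\cdot r=y)\le2^{-n_l}$ for every $y$. Hence

$$\sum_{\varepsilon:\,\varepsilon\cdot r=y}2^{-\|\varepsilon\|_1}\le1.$$

Let $U$ contain each member of $D_l$ independently with probability $1/4$. Let $\ell(U)$ be the largest support size of a bad vector supported in $U$. Then

$$\mathbb E\,2^{\ell(U)}\le\sum_{\varepsilon\text{ bad}}4^{-\|\varepsilon\|_1}2^{\|\varepsilon\|_1}\le|V|.$$

By Jensen's inequality, $\mathbb E\ell(U)\le n_l/8$. So some $U$ has $|U|-\ell(U)\ge n_l/8$. Remove the support of a largest bad vector from this $U$ to get $D'_l$. By maximality, $D'_l$ supports no nonzero bad vector.

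Suppose that $\bigcup_lD'_l$ supported a nonzero signed relation $\varepsilon$. Choose $l$ to maximize $n_l\|\varepsilon|_{D_l}\|_1$. The restriction $\varepsilon|_{D_l}$ would be nonzero and bad, a contradiction.

**Weights.** Given weights $w_i\ge0$ on $G$, not all zero, let

$$A_k=\{i:1001^{-k-1}<w_i\le1001^{-k}\},\qquad d_k=d(A_k).$$

Let $k_1$ be the first index with $d_k>0$. Let $k_{l+1}$ be the first index after $k_l$ with $d_k\ge1000d_{k_l}$, as long as one exists. Since $1000\sum_{a\ge1}1001^{-a}=1$,

$$w(G)\le\lambda\sum_k1001^{-k}d_k\le2\lambda\sum_l1001^{-k_l}d_{k_l}.$$

Merging largest dissociated subsets of the sets $A_{k_l}$ gives a dissociated $D$ with $w(D)\ge w(G)/(16016\lambda)$. The minimax theorem now gives the required random set. ∎

## Appendix B: Proof of Lemma 3

We adapt the ordering argument for matroid contention resolution [23], replacing the matroid span by an entropic closure. In this appendix all bits are fair and entropy is measured in bits.

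**Closure.** With a fresh bit $X'$, define

$$h(i\mid B)=H(Z_B+r_iX')-H(Z_B)=I(X';Z_B+r_iX'),$$

and let $\mathrm{cl}(B)=\{i:h(i\mid B)\le1/2\}$. Adding an independent summand cannot increase this mutual information, so $\mathrm{cl}(B)$ increases with $B$.

Let $D\subseteq\mathrm{cl}(B)$ be dissociated, and let $Z'_D$ be an independent copy of $Z_D$. Adding its terms one at a time gives

$$|D|\le H(Z_B+Z'_D)\le H(Z_B)+\sum_{i\in D}h(i\mid B)\le|B|+|D|/2.$$

Thus $d(\mathrm{cl}(B))\le2|B|$, and so $|\mathrm{cl}(B)|\le2\Lambda|B|$.

**Ordering.** Put $k=\lceil4\Lambda\rho/\eta\rceil$. Let $B$ contain each arm independently with probability $\rho/k$. For every nonempty $A$,

$$\sum_{i\in A}\mathbb P\big(i\in\mathrm{cl}(B\cap A)\big)\le2\Lambda\rho|A|/k\le\eta|A|/2.$$

Starting from $A=[K]$, place last an arm whose probability is at most $\eta/2$, remove it, and repeat. In the resulting order, each arm lies in the closure of its predecessors in $B$ with probability at most $\eta/2$.

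**The rule.** Colour all arms independently and uniformly with $k$ colours. Discard $i\in Q$ if it lies in the closure of the earlier members of $Q$ of its colour.

Given the colour of $j$, the members of $\widetilde Q$ of that colour form a set stochastically dominated by $B$. So $j$ is discarded with probability at most $\eta/2$.

Let $G$ be the set of retained arms of one colour. For $A\subseteq G$, adding arms in order gives $H(Z_A)\ge|A|/2$ bits. Lemma 1 with $x=1/20$ then gives $d(A)\ge|A|/25$.

For each colour, return $\lceil25C_0\ln(2/\eta)\rceil$ independent sets drawn by Lemma 2. A retained arm is missed with probability at most $\eta/2$. ∎

## Appendix C: Proof of Theorem 1

If $S$ is dissociated, then $J_i(S)=1/(\theta_i(1-\theta_i))\ge4$ for all $i\in S$. This proves the lower bound.

**Step 1: a measure of information.** For a random variable $Z$, let $P^0$ and $P^1$ be the laws of $Z$ and $Z+r_i$. Let $\xi$ be an independent fair sign. Put $Y=Z+r_i(1+\xi)/2$ and $m(Y)=\mathbb E[\xi\mid Y]$. Define

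$$g_i(Z)=\mathbb E\,m(Y)^2=\frac12\int\frac{(dP^1-dP^0)^2}{dP^1+dP^0}\in(0,1],\qquad v_i(Z)=\frac1{g_i(Z)}-1.$$

For $\theta_i\in[0.1,0.9]$, the mixture $P=\theta_iP^1+(1-\theta_i)P^0$ is at least $(P^0+P^1)/10$. Hence

$$\int\frac{(dP^1-dP^0)^2}{dP}\le20g_i(Z).\tag{3}$$

For $i\in S$ and $Z=Z_{S\setminus i}$, the left side equals $J_i(S)$. For $X_i$ independent of $Z$, we also have

$$I(X_i;r_iX_i+Z)\ge\frac{\mathrm{KL}(P^1\|P)+\mathrm{KL}(P^0\|P)}{10}\ge\frac{I(\xi;Y)}5\ge\frac{g_i(Z)}{10}.\tag{4}$$

The middle step holds because the equal mixture minimizes the sum of the two divergences. The last step is Pinsker's inequality applied to the posterior of $\xi$.

**Step 2: superadditivity.** We claim that

$$v_i(Z)=\min\Big\{\tfrac12\big[\operatorname{Var}f(Z)+\operatorname{Var}f(Z+r_i)\big]:\ \mathbb Ef(Z+r_i)-\mathbb Ef(Z)=2\Big\}.$$

To see this, shift $f$ so that $\mathbb Ef(Y)=0$. The constraint becomes $\mathbb E[f(Y)m(Y)]=1$, and the objective becomes $\mathbb Ef(Y)^2-1$. By Cauchy–Schwarz, the minimum is $1/g_i(Z)-1$, attained at $f=m/g_i(Z)$.

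Now let $Z=Z^1+\dots+Z^k$ with independent terms, and let $f$ be optimal for $Z$. The function $f_a(y)=\mathbb Ef(y+Z-Z^a)$ satisfies the constraint for $Z^a$. For $s\in\{0,r_i\}$, the centered variables $f_a(Z^a+s)$ are projections of $f(Z+s)$ onto mutually orthogonal subspaces. So their variances sum to at most $\operatorname{Var}f(Z+s)$. This gives

$$v_i(Z^1+\dots+Z^k)\ge\sum_av_i(Z^a).\tag{5}$$

In particular, adding independent noise cannot decrease $v_i$ or increase $g_i$.

**Step 3: thinning.** By (3), it suffices to prove

$$\sum_{i\in S\cap A}g_i(Z_{S\setminus i})\le702\,d(A).\tag{6}$$

By monotonicity, we may assume $S\subseteq A$. Put $G_i=g_i(Z_{S\setminus i})$ and $k_i=\lceil1/G_i\rceil\le2/G_i$. Order $S$ so that $k_i$ is nondecreasing. Let $U$ contain each $i\in S$ independently with probability $1/k_i$, and let $U_{>i}$ be the part of $U$ after $i$.

Split $S\setminus i$ uniformly at random into $k_i$ classes. By (5), the first class $B$ satisfies

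$$\mathbb E\,v_i(Z_B)\le v_i(Z_{S\setminus i})/k_i\le1.$$

Here and below, the expectation is over the random set, and information quantities are computed with that set fixed. Every arm after $i$ enters $U$ with probability at most $1/k_i$. Monotonicity therefore gives $\mathbb E\,v_i(Z_{U_{>i}})\le1$. By Jensen's inequality, $\mathbb E\,g_i(Z_{U_{>i}})\ge1/2$.

The event $i\in U$ is independent of $U_{>i}$. Telescoping the entropy and applying (4) gives

$$\mathbb E\,H(Z_U)=\mathbb E\sum_{i\in U}I(X_i;r_iX_i+Z_{U_{>i}})\ge\frac{\mathbb E|U|}{20}.\tag{7}$$

Lemma 1 with $x=1/80$ bounds the left side by $\mathbb E|U|/40+2d(A)\ln80$. Hence $\mathbb E|U|\le351d(A)$. Since $\sum_iG_i\le2\mathbb E|U|$, this proves (6). ∎

## Appendix D: Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Let $\mathbb P_0$ be the law of the transcript under the baseline, and $\mathbb P_j$ its law when arm $j$ is raised. Let $\bar p$ be the average success probability.

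*Case 1: $\Lambda\ge\frac12\ln K$.* Choose $A$ attaining $\Lambda$, taking $A=[K]$ if $\Lambda=1$. Then $|A|\ge2$.

KL divergence is at most chi-square divergence. So (3), applied to the raised mixture, shows that a play $S\ni j$ adds at most $20\Delta^2g_j(Z_{S\setminus j})$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. Other plays add nothing. The chain rule and (6) give

$$\frac1{|A|}\sum_{j\in A}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{Cn\Delta^2}{\Lambda}\le3Cc_1.$$

Pinsker's inequality yields $\bar p\le1/|A|+\sqrt{3Cc_1/2}$, which is at most $0.6$ for small $c_1$.

*Case 2: $\Lambda<\frac12\ln K$.* Then $\ln K>2$. Take $A=[K]$. By data processing from the individual bits, $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le12n\Delta^2\le18c_1\ln K$. Fano's inequality gives $\bar p\le\ln2/\ln K+18c_1$, which is at most $0.6$ for small $c_1$. ∎

**Lower bound in Theorem 2.** Consider a valid procedure with worst-case expected length $\bar n$, and stop it after $\lfloor8\bar n\rfloor$ plays. By Markov's inequality, it still succeeds with probability at least $3/4-1/8>0.6$. Lemma 4 gives $8\bar n\ge c_1(\Lambda+\ln K)/\Delta^2$.

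Next, compare raising arm 1 by $\Delta$ with raising arm 2 by $\Delta$. Each play contributes divergence at most $24\Delta^2$. The chain rule up to the stopping time, followed by data processing, gives

$$24\Delta^2\bar n\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac14\ln\frac1\delta.$$

The two bounds together prove the claim.

**Upper bound in Theorem 2.** The elimination follows the idea of sequential thresholding [24]. Fix one pass through steps 1–3 of Algorithm 1, and let $j$ be the changed arm.

For every arm and stage $s$, draw in advance the $n_s$ bits that its test will use if it is tested. This does not alter the law of the process. The tests are then independent, and by Hoeffding's inequality each errs with probability at most $\beta_s$.

Let $\widetilde Q_s$ be the set of unchanged arms whose first $s-1$ pre-drawn tests all err. It contains $Q_s\setminus\{j\}$, and it includes arms independently with probability at most $\rho_s$. By Lemma 3,

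$$\mathbb P(j\notin Q_{M+1})\le\sum_{s\le M}(\eta_s+\beta_s)\le1/8.$$

The probability that $Q_{M+1}$ contains an unchanged arm is at most $K\beta_M=\delta/8$. So the expected number of passes is at most $8/7$, and the overall error probability is at most $\delta/7$.

Since $\rho_M\Lambda\le1$ and $M^3\le C\Lambda$, the number of plays in one pass is at most

$$\frac C{\Delta^2}\Big[\sum_{s<M}(1+4^{-s}\Lambda)s^2+\ln\frac K\delta\Big]=O\Big(\frac{\Lambda+\ln(K/\delta)}{\Delta^2}\Big).\qquad∎$$

## Appendix E: Proof of Theorem 3

**Lower bound.** Use the baseline $\theta_i=1/(4r_i)\in[1/4,1/2]$, under which every mean equals $1/4$. Split time into $N+1$ segments of length $L=\lfloor T/(N+1)\rfloor$, appending leftover slots to the last segment.

In each odd segment, draw a fresh arm $j$ uniformly from the set $A$ of Lemma 4, and raise its mean by

$$\epsilon=\min\Big\{\frac18,\ \frac12\sqrt{\frac{c_1(\Lambda+\ln K)}L}\Big\}.$$

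Even segments use the baseline. Exactly one arm changes at each boundary, and $\Delta_j=\epsilon/r_j\le2\epsilon\le1/4$.

Condition on the history before an odd segment. Turn the policy into a guess for $j$ by picking one of the segment's first $L$ slots uniformly, and then a uniform member of the set played in that slot. The regret in those $L$ slots is $\epsilon L\,\mathbb P(\text{guess}\ne j)$, which is at least $0.4\epsilon L$ by Lemma 4.

There are at least $(N+1)/2$ odd segments, and $L\ge T/(2(N+1))$. The average regret is thus at least $\epsilon T/10$, and some fixed sequence attains this value.

**Upper bound for known $N$.** In Algorithm 2, the pair $(D,u)$ has density $\lambda_D|\{k\in D:p_k\ge u\}|$. By (1),

$$\mathbb E\frac{\mathbf 1\{i\in S\}}{|S|}=p_i,\qquad q_i=\sum_{D\ni i}\lambda_D\sum_{k\in D}\min\{p_i,p_k\}\ge p_i\sum_{D\ni i}\lambda_D\operatorname{rank}_D(i).$$

Here $\operatorname{rank}_D$ numbers the members of $D$ by decreasing $p$. The first identity says that the group earns the same expected reward as a single arm drawn from $p$.

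Let $m=\sum_D\lambda_D$, and note that $\sum_D\lambda_D|D|=K$. Two applications of Jensen's inequality give

$$\sum_i\frac{p_i}{q_i}\le\sum_D\lambda_D(1+\ln|D|)\le m\ln\frac{eK}m\le C_0\Lambda\ln\frac{eK}\Lambda=:V.$$

Step 4 implements exponential weights over arm sequences, with a Markov prior that redraws the arm uniformly with probability $1/T$. Choose a sequence $(i_t)$ of optimal arms with at most $N$ switches. Its prior mass is at least $e^{-1}(KT)^{-(N+1)}$. Therefore, over the non-broadcast slots,

$$\prod_t\sum_ip_{t,i}e^{-\gamma\hat\ell_{t,i}}\ge e^{-1}(KT)^{-(N+1)}e^{-\gamma\sum_t\hat\ell_{t,i_t}}.$$

Take logarithms, use $\ln x\le x-1$ and $e^{-x}\le1-x+x^2/2$, and take expectations. The loss estimates are unbiased and $\mathbb E\sum_ip_i\hat\ell_i^2\le V$. Including the cost of the broadcasts,

$$\mathcal R(T)\le\frac{1+(N+1)\ln(KT)}\gamma+\frac{\gamma VT}2+\sqrt T+1.$$

Optimizing $\gamma$ proves the bound.

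**Unknown $N$.** We use the following case of [5, Assumption 1 and the main theorem]. Let rewards $Y_t\in[0,1]$ have means $f_t(S_t)$, with the functions $f_t$ fixed in advance, and put $f_t^*=\max_Sf_t(S)$. Let $\omega(t)\ge\max_S|f_t(S)-f_{t+1}(S)|$ be nonzero at most $N$ times. Put $\bar\omega_t=\sum_{\tau<t}\omega(\tau)$ and $\psi(t)=a/\sqrt t+1/t$, where $a\ge1$.

Suppose that a base algorithm announces $\tilde f_t\in[0,1]$ before each slot. Suppose also that, for each $t$ with $\bar\omega_t\le\psi(t)$, with probability at least $1-T^{-2}$,

$$\tilde f_t\ge\min_{\tau\le t}f_\tau^*-\bar\omega_t,\qquad\frac1t\sum_{\tau\le t}(\tilde f_\tau-Y_\tau)\le\psi(t)+\bar\omega_t.\tag{8}$$

Then the reduction `MASTER` has expected regret at most $a\sqrt{(N+1)T}\,\mathrm{polylog}(T)$, without knowing $N$.

To build a base algorithm, repeatedly remove a largest dissociated set. Each removal takes at least a $1/\Lambda$ fraction of the remaining arms, so this yields $P\le1+\Lambda\ln K$ classes. Put

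$$\ell=1+\ln(KT^2),\quad w_n=\sqrt{\ell/n},\quad a=27\sqrt{P\ell},\quad\omega(t)=2a\|\mu(t)-\mu(t+1)\|_\infty.$$

Initially all arms are active and $\tilde f=1$. A cycle plays each nonempty active part of a class once. After cycle $n$, let $\hat\mu_{\max}$ be the largest empirical mean of an active arm. Eliminate the arms whose empirical mean is below $\hat\mu_{\max}-4w_n$, and set $\tilde f=\min\{1,\hat\mu_{\max}+2w_n\}$.

Suppose $\bar\omega_t\le\psi(t)$. Then, up to time $t$, each mean stays within $1/\sqrt t$ of its initial value, and $1/\sqrt t\le w_n$ for all $n\le t$. By the Azuma–Hoeffding inequality and a union bound, both of the following hold with probability at least $1-T^{-2}$:

- After every cycle $n$ completed by time $t$, each active arm's empirical mean is within $2w_n$ of its initial mean.
- $\sum_{\tau\le t}(f_\tau(S_\tau)-Y_\tau)\le\sqrt{\ell t}$.

On this event an initially optimal arm is never eliminated, so $\tilde f_t\ge f_1^*$. After $n$ cycles, every active arm has mean at least $\tilde f-9w_n$. A slot $\tau>P$ is preceded by at least $\tau/(2P)$ complete cycles. Hence

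$$\tilde f_\tau-f_\tau(S_\tau)\le9\sqrt{2P\ell/\tau},$$

and this is trivial for $\tau\le P$. Summing gives $\sum_{\tau\le t}(\tilde f_\tau-Y_\tau)\le a\sqrt t$, which proves (8). Running `MASTER` on the non-broadcast slots completes the proof. ∎

## Appendix F: Proof of Theorem 4

**Lower bound.** A player with noiseless observations can simulate the noise, so the lower bound of Theorem 2 still holds. It remains to obtain the term $K/b$.

Fix a play $S$, and put $G_i=g_i(Z_{S\setminus i}+\sigma\sum_{k\in S}W_k)$ for $i\in S$. Arms with $G_i<1/|S|$ contribute at most $1$ to $\sum_iG_i$. Apply the thinning of Appendix C to the remaining arms, for which $k_i\le|S|$.

When applying (5), attach a different Gaussian term $\sigma W_k$ to each of the $k_i$ classes. This gives $\mathbb E\,g_i(Z_{U_{>i}}+\sigma W)\ge1/2$, where $W$ is a single standard Gaussian. Put $x=\mathbb E|U|$. The chain rule as in (7), the Gaussian capacity bound and Jensen's inequality give

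$$\frac x{20}\le\mathbb E\,I(X_U;Z_U+\sigma W)\le\frac12\ln\Big(1+\frac x{4\sigma^2}\Big)\le\frac12\ln(1+x)+b.$$

Thus $x\le Cb$, and $\sum_iG_i\le1+2x=O(b)$. Use this in place of (6) in Case 1 of Lemma 4, with $A=[K]$. Truncating as in Appendix D gives $n^*\ge cK/(b\Delta^2)$.

**Upper bound.** Assign the rates (2) cyclically, with $m=\lfloor\frac14\log_2(1/\sigma)\rfloor$. For small $c_2$, we have $m\ge1$ and $m=\Theta(b)$, so $\Lambda=O(1+K/b)$.

Run Algorithm 1, rounding each observed sum to the nearest subset sum of the played set. Every played set has at most $m$ arms, and its subset sums are at least $2^{-m-1}$ apart. Since $m4^m\le1/\sigma$, one rounding fails with probability at most

$$2\exp\Big(-\frac{4^{-m-2}}{2m\sigma^2}\Big)\le2e^{-1/(32\sigma)}.$$

One pass uses at most $(K/(\delta\Delta))^C$ plays. For small enough $c_2$, it therefore contains a rounding error with probability at most $\delta/8$. By coupling with the noiseless algorithm, a pass stops with probability at least $3/4$ and outputs a wrong arm with probability at most $\delta/4$. The expected number of passes is at most $4/3$, and the overall error probability is at most $\delta/3$. ∎
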